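# The Rigidity of the Calculus of Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proper losses can be combined by forming $M$-sums of their superprediction sets, where $M$ is itself the superprediction set of a loss. The duality theorem of Williamson and Cranko says that the antipolar turns every $M$-sum into a dual $M$-sum. We strengthen this theorem to an equivalence. Fix one $M$ whose loss is neither constant nor Cobb–Douglas. A homeomorphism turns the $M$-sum into a dual $N$-sum if and only if $N$ is the antipolar of $M$ and the map is the antipolar, up to a linear change of coordinates. Neither exclusion can be dropped. For convex bodies the corresponding characterisation of the polar holds with no exclusions. We do not assume that the map is monotone, homogeneous or involutive.

**Keywords:** proper losses, superprediction sets, $M$-sums, polars, antipolars, anti-norms, characterisation of duality, bisymmetry, power means.

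## 1. Introduction

A loss function says what a prediction problem is asking for, so rules that transform and combine losses are rules for building new problems. Williamson and Cranko (2023) developed such rules geometrically. They identify a proper loss with a convex set $A$, its superprediction set, and work with three constructions:

1. the *antipolar* $A^\diamond$, whose loss inverts the loss of $A$;
2. the *$M$-sum* $\oplus_M$, which combines $m$ losses by means of a further loss, with superprediction set $M$;
3. the *dual $M$-sum* $\oplus_M^*$, which uses intersections in place of sums.

Their duality theorem connects the three:
$$\oplus_M(A_1,\dots,A_m)^\diamond=\oplus^*_{M^\diamond}(A_1^\diamond,\dots,A_m^\diamond).$$
It has a convex counterpart for polars. The theorem therefore supplies one solution $(T,N)$ of the equation
$$T\big(\oplus_M(A_1,\dots,A_m)\big)=\oplus^*_N(TA_1,\dots,TA_m)\qquad\text{for all }A_1,\dots,A_m. \tag{1}$$

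We solve (1) for a *single* given $M$, with both the homeomorphism $T$ and the set $N$ unknown. Unless the loss of $M$ is constant or Cobb–Douglas, the only solutions are $N=M^\diamond$ and $TA=QA^\diamond$ with $Q$ linear (Theorem 20). Each excluded $M$ has further solutions (Proposition 22). In the convex case no $M$ needs to be excluded once $m\ge2$.

Section 2 fixes notation. Section 3 extracts a symmetric mean from an arbitrary $M$. Section 4 shows that $T$ has the expected form unless $M$ is of power type, and Section 5 deals with the power types. Section 6 assembles the theorem and constructs the exceptional solutions. Section 7 concludes.

### 1.1 Context, Significance and Limitations

Gardner, Hug and Weil (2013, 2014) developed the theory of $M$-sums of compact sets and characterised them among *operations*; see also Milman and Rotem (2015). Seeger (1990) proved earlier duality formulas for direct and inverse sums. Our question concerns the *maps* that carry one operation to another.

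The closest earlier results treat particular operations. Böröczky and Schneider (2008) characterised the polar by its exchange of intersections and convex hulls of unions. Slomka (2011) treated closed convex sets containing the origin. Xu, Li and Leng (2023) gave an order-theoretic characterisation of the duality of pseudo-cones, which is the antipolar up to sign. Artstein-Avidan and Milman (2007, 2010) treated transforms that exchange sums with infimal convolutions, and bijections that preserve Minkowski addition.

These arguments start from a lattice or from an addition. A general $M$-sum is neither associative nor commutative, and inclusion has no evident description in terms of it. Our main task is to recover inclusion all the same. To our knowledge the conclusion is new already for $L_p$ addition with $1<p<\infty$ and for Orlicz addition of convex bodies. For losses it covers combination by the log, Brier and non-constant concave norm losses. No smoothness or strict convexity of $M$ is needed.

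There are two limitations. We assume that $T$ is a homeomorphism, whereas the lattice theorems need no continuity. Also, our counterexample for constant combining losses has two outcomes, and we do not decide that case for three or more.

## 2. Preliminaries

Standard facts about convex functions can be found in Rockafellar (1970). Throughout, $n\ge2$.

### 2.1 Sets, Support Functions and Polars

Call a cone *solid* if it is closed and convex, has nonempty interior, and contains no line. For a solid cone $X_+\subset\mathbb R^n$ with dual cone $X_+^*$, let $\mathcal P(X_+)$ be the family of nonempty closed convex sets $A\subseteq X_+\setminus\{0\}$ with $A+X_+=A$. Let $\mathcal R$ be the family of compact convex subsets of $\mathbb R^n$ with $0$ in their interior. We treat the two families together, using the following notation.

| | Concave case | Convex case |
|---|---|---|
| Sets $A$ | $\mathcal P(X_+)$ | $\mathcal R$ |
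| $H_A(x)$ | $\rho_A(x)=\inf_{a\in A}\langle x,a\rangle$ | $\sigma_A(x)=\sup_{a\in A}\langle x,a\rangle$ |
| $A^\dagger$ | $A^\diamond=\{\rho_A\ge1\}\in\mathcal P(X_+^*)$ | $A^\circ=\{\sigma_A\le1\}\in\mathcal R$ |
| $\Omega$ | $\operatorname{int}X_+^*$ | $\mathbb R^n\setminus\{0\}$ |
| $\mathcal G(\Omega)$ | positive superlinear functions on $\Omega$ | positive sublinear functions on $\Omega$ |
| $f\sqcap g$ | $\min(f,g)$ | $\max(f,g)$ |

The map $A\mapsto H_A$ is a bijection onto $\mathcal G(\Omega)$, and $A^{\dagger\dagger}=A$. When $X_+=\mathbb R^n_{\ge0}$, a selection of supergradients of $\rho_A$ is a proper loss on $n$ outcomes, with conditional Bayes risk $\rho_A$.

For $f=H_A$ we write $K_f=A^\dagger$. Then $K_{f\sqcap g}=K_f\cap K_g$.

We identify vectors with linear functions. The set $\partial f(x)$ consists of the linear functions that agree with $f$ at $x$ and lie above $f$ (below $f$ in the convex case). It depends only on the germ of $f$ at $x$. The one-sided derivative $f'(x;d)$ is the minimum (respectively, maximum) of $l(d)$ over $l\in\partial f(x)$.

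### 2.2 Convergence and Caps

We give $\mathcal G(\Omega)$ the topology of locally uniform convergence and transfer it to sets by $A\mapsto H_A$. Sequences converge exactly when they converge pointwise, and the functions lying between two given members form a compact set (Rockafellar, 1970, §10). On $\mathcal R$ this is the Hausdorff topology. For losses it is convergence of conditional Bayes risks on the open simplex.

**Lemma 1.** *The map $A\mapsto A^\dagger$ is a homeomorphism.*

**Proof.** The convex case is classical. In the concave case fix $y\in\operatorname{int}X_+$ and put $B=\{x\in\Omega:\langle x,y\rangle=1\}$. Then $1/\rho_{A^\diamond}(y)=\sup_B\rho_A$.

Let $f_j\to f$. Clearly $\liminf\sup_Bf_j\ge\sup_Bf$. For $x_0\in B$ and $\epsilon>0$, superadditivity gives $f_j(x)\le f_j(x+\epsilon x_0)$, and $B+\epsilon x_0$ is a subset of $(1+\epsilon)B$ that is relatively compact in $\Omega$. Hence $\limsup\sup_Bf_j\le(1+\epsilon)\sup_Bf$. This proves continuity, and the inverse is a map of the same kind. ∎

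**Lemma 2.** *Let $K=K_f$, and let $H_K$ be differentiable at $l$, where $l\in\operatorname{int}X_+$ (in the convex case, $l\ne0$). Put $x=\nabla H_K(l)$, and let $t$ tend to $H_K(l)$ strictly from above (in the convex case, from below).*

*Then $K_{f\sqcap(l/t)}$ is obtained from $K$ by removing a cap that contains $x$ and whose diameter tends to zero. If $W$ is an open cone containing $x$, then eventually $f\sqcap(l/t)=f$ outside $W$.*

**Proof.** By differentiability, $x$ is the only point of $K$ at which $l$ equals $H_K(l)$. The closed caps cut off by $\{l=t\}$ are compact and nested, with intersection $\{x\}$. If $f\sqcap(l/t)$ differs from $f$ at $x'$, then $x'/f(x')$ lies in the cap. ∎

### 2.3 $M$-Sums and Their Polars

In the concave case a *coefficient set* is a member $M$ of $\mathcal P(\mathbb R^m_{\ge0})$, and $M^\dagger=M^\diamond$.

In the convex case it is a compact convex $M\subset\mathbb R^m_{\ge0}$ with nonempty interior such that $0\le\nu\le\mu\in M$ implies $\nu\in M$. Here we put $M^\dagger=M^\circ\cap\mathbb R^m_{\ge0}$.

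In both cases $\dagger$ is an involution on coefficient sets. Write $\mu\star A=\mu A$ for $\mu>0$, let $0\star A$ be the recession cone of $A$, and define
$$\oplus_M(A_1,\dots,A_m)=\bigcup_{\mu\in M}\sum_i\mu_i\star A_i,\qquad \oplus^*_M(A_1,\dots,A_m)=\bigcup_{\mu\in M}\bigcap_i\mu_i\star A_i.$$

**Proposition 3** (Williamson and Cranko, 2023, §6; for convex $M$-sums see also Gardner et al., 2013). *Both operations preserve the family $\mathcal P(X_+)$, respectively $\mathcal R$. Moreover*
$$H_{\oplus_M(A_1,\dots,A_m)}=H_M(H_{A_1},\dots,H_{A_m})\quad\text{on }\overline\Omega, \tag{2}$$
$$\oplus_M(A_1,\dots,A_m)^\dagger=\oplus^*_{M^\dagger}(A_1^\dagger,\dots,A_m^\dagger). \tag{3}$$

Their statement of the convex case of (3) allows negative coefficients, which we must exclude. For $m=1$ and $M=[-1,1]$ the two sides would be $A^\circ\cap-A^\circ$ and $A^\circ\cup-A^\circ$.

With our conventions their argument applies as follows. By (2), a point $x\in\overline\Omega$ belongs to the left side of (3) exactly when $(H_{A_i}(x))_i\in M^\dagger$. Also $x\in\nu\star A^\dagger$ exactly when $H_A(x)\ge\nu$ (respectively, $\le\nu$). Since $M^\dagger$ is closed upwards (respectively, downwards) in the orthant, (3) follows.

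An *aggregator* is a positive, nondecreasing, 1-homogeneous function on some $\mathbb R^k_{>0}$ that is concave or convex according to the case. Aggregators are continuous and act pointwise on $\mathcal G(\Omega)$. Each $H_M$ is an aggregator.

A *power aggregator of exponent $p$* is an aggregator of the form
$$\Big(\sum_ic_it_i^p\Big)^{1/p}\quad(p\ne0),\qquad\qquad c\prod_it_i^{w_i}\quad(p=0).$$
In the concave case, exponent $1$ corresponds to constant losses and exponent $0$ to Cobb–Douglas losses. We write $\omega_p(s)=s^p$ for $p\neq0$ and $\omega_0(s)=\log s$. The *$p$-mean* of $s$ and $t$ is $\omega_p^{-1}\big(\frac12\omega_p(s)+\frac12\omega_p(t)\big)$.

### 2.4 Three Known Theorems

**Theorem 4** (Aczél, 1948). *Let $*$ be a continuous, commutative, idempotent operation on a compact interval, strictly increasing in each variable, with $(a*b)*(c*d)=(a*c)*(b*d)$. Then $\omega(a*b)=\frac12\omega(a)+\frac12\omega(b)$ for some continuous strictly increasing $\omega$.*

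**Theorem 5** (Shiffman, 1995). *Let $U\subseteq\mathbb R^n$ be open and connected, and let $\mathcal L$ be an open family of lines that covers $U$. Suppose a continuous injection $U\to\mathbb R^n$ maps $L\cap U$ into a line for every $L\in\mathcal L$. Then it is the restriction of a projective transformation.*

**Theorem 6** (Böröczky and Schneider, 2008). *A non-constant map $\mathcal R\to\mathcal R$ that preserves pairwise intersections and convex hulls of pairwise unions has the form $K\mapsto QK$ with $Q\in\mathrm{GL}_n$.*

## 3. Maps That Preserve One Combination Rule

In Sections 3–5, $\Phi\colon\mathcal G(\Omega)\to\mathcal G(\Omega')$ is a homeomorphism between two spaces of the same case, with $\Omega,\Omega'\subseteq\mathbb R^n$. A pair of aggregators $(\vartheta,\vartheta')$ is *matched* if
$$\Phi\,\vartheta(f_1,\dots,f_k)=\vartheta'(\Phi f_1,\dots,\Phi f_k)\qquad\text{for all }f_1,\dots,f_k.$$
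We assume that **one matched pair $(\phi,\psi)$ is given, and that $\phi$ is not a multiple of a coordinate.**

Matched pairs are closed under composition. By continuity of $\Phi$ they are also closed under pointwise limits that are aggregators. An identity between aggregators holds on $\mathbb R_{>0}$ exactly when it holds on $\mathcal G(\Omega)$. Since $\Phi$ is bijective, identities therefore pass in both directions between matched aggregators.

Call $\Phi$ *geometric* if there is $Q\in\mathrm{GL}_n$ with $K_{\Phi f}=QK_f$ for all $f$, that is, $\Phi f=f\circ Q^{-1}$. Our aim is to show that $\Phi$ is geometric.

### 3.1 Order Isomorphisms

It suffices to recover the order. The proof of this uses the familiar method of irreducible elements; compare Artstein-Avidan, Florentin and Milman (2012).

**Proposition 7.** *If $f\le g\iff\Phi f\le\Phi g$, then $\Phi$ is geometric.*

**Proof.** The map $\hat\Phi\colon K_f\mapsto K_{\Phi f}$ is a lattice isomorphism, so Theorem 6 settles the convex case. In the concave case it maps $\mathcal P(C)$ onto $\mathcal P(C')$, where $C=\overline\Omega$ and $C'=\overline{\Omega'}$. Joins are closed convex hulls of unions.

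We claim that the sets $x+C$, with $x\in C\setminus\{0\}$, are exactly those that are not joins of two strictly smaller members. Suppose $x+C$ is the join of $K_1$ and $K_2$. A functional in $\operatorname{int}C^*$ attains its minimum over the join on some $K_i$. Its only minimiser is $x$, so $K_i=x+C$. Conversely, if $K$ is not a translate of $C$, then $H_K$ is not linear and so has two different gradients. Removing either of two disjoint caps, by Lemma 2, gives two smaller members whose union is $K$.

Hence $\hat\Phi(x+C)=\gamma(x)+C'$ for a bijection $\gamma\colon C\setminus\{0\}\to C'\setminus\{0\}$. It satisfies $\hat\Phi K=\gamma(K)$ and preserves the cone orders in both directions. It is continuous by Lemma 1.

Let $x-x'\notin C\cup-C$. The join of $x+C$ and $x'+C$ is $[x,x']+C$, and its set of minimal points in the cone order is $[x,x']$. Thus $\gamma[x,x']=[\gamma x,\gamma x']$. Theorem 5, applied to the lines with direction outside $C\cup-C$, gives
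$$\gamma(x)=\frac{Qx+v}{\langle c,x\rangle+\delta}\qquad(x\in\Omega).$$

Fix $x\in\Omega$. As $t\to\infty$, the point $tx$ eventually dominates any given point of $C$, so $\gamma(tx)$ eventually dominates any given point of $C'$. It is therefore unbounded, which forces $\langle c,x\rangle=0$. Thus $c=0$, and by continuity $\gamma$ is affine on $C\setminus\{0\}$. Its image is $C'\setminus\{0\}$, so $v=0$. ∎

**Corollary 8.** *Suppose $\Phi(f\sqcap g)=\min(\Phi f,\Phi g)$ for all $f,g$, or $\Phi(f\sqcap g)=\max(\Phi f,\Phi g)$ for all $f,g$. Then $\Phi$ is geometric.*

**Proof.** The space $\mathcal G(\Omega')$ is not closed under the operation opposite to $\sqcap$. To see this, take two crossing linear functions in the concave case, and $\|x\|\pm x_1/2$ in the convex case. So the bijection $\Phi$ preserves $\sqcap$, and Proposition 7 applies. ∎

### 3.2 Reduction to a Symmetric Mean

We symmetrise $\phi$ by Gauss's iteration of means (see Borwein and Borwein, 1987).

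**Lemma 9.** *Either $\Phi$ is geometric, or there is a matched pair $(*,*')$ of binary aggregators with the following properties.*

1. *Both are commutative and idempotent, and for $s\neq t$ their values lie strictly between $s$ and $t$.*
2. *For some $\kappa>1$, both are strictly increasing in each variable on the sector $1/\kappa<s/t<\kappa$.*
3. *If $\phi$ is a power aggregator of exponent $p$, then $*$ is the $p$-mean. The same holds for $\psi$ and $*'$.*

**Proof.** Put $c=\phi(\mathbf 1)$ and $c'=\psi(\mathbf 1)$. Taking equal arguments gives $\Phi(cf)=c'\Phi f$, so $(\phi/c,\psi/c')$ is matched. Let $\theta_i(s,t)$ be the value of $\phi/c$ with $s$ in position $i$ and $t$ elsewhere.

If $\theta_i(s,t)\equiv s$, monotonicity gives $\phi=ct_i$, which is excluded. If $\theta_i(s,t)\equiv t$ for every $i$, all partial derivatives of $\phi$ vanish at $\mathbf 1$. This is impossible, since any $l\in\partial\phi(\mathbf 1)$ has $l(\mathbf 1)=c$. So some $\theta=\theta_i$ is not a projection, and neither is its partner $\theta'$ formed from $\psi/c'$.

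Let $Z=\{s:\theta(s,1)=1\}$, and define $Z'$ from $\theta'$ in the same way. Then $\theta(f,g)=g$ exactly when $f/g$ takes its values in $Z$. By bijectivity, $Z\ne\{1\}$ if and only if $Z'\ne\{1\}$.

Suppose $Z\neq\{1\}$. In the concave case, monotonicity and concavity give $Z=[z,\infty)$ and $Z'=[z',\infty)$ with $z,z'>0$. Thus
$$f\ge zg\iff\Phi f\ge z'\Phi g.$$
Now $f_1\le f_2$ holds exactly when $f_1\ge zg$ implies $f_2\ge zg$ for every $g$. So $\Phi$ is an order isomorphism, and is geometric. In the convex case $Z=(0,z]$ and the argument is the same. It also applies with the arguments of $\theta$ exchanged.

We may therefore assume that $\theta$ and $\theta'$ lie strictly between any two distinct arguments. Starting from $(s,t)$, iterate
$$(s_{j+1},t_{j+1})=\big(\theta(s_j,t_j),\theta(t_j,s_j)\big).$$
The intervals with endpoints $s_j,t_j$ decrease to some $[\alpha,\beta]$. By continuity $\theta(\alpha,\beta)\in\{\alpha,\beta\}$, so $\alpha=\beta$. Call this limit $s*t$, and define $*'$ from $\theta'$. The pair is matched and satisfies claim 1.

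The function $s\mapsto s*1$ is monotone and concave or convex, so it has at most one maximal interval of constancy. That interval is closed in $\mathbb R_{>0}$, and it omits $1$ by claim 1. The same is true for $*'$, which gives claim 2. In the situation of claim 3 the iteration preserves $\omega_p(s_j)+\omega_p(t_j)$, which identifies the limit. ∎

For the rest of Sections 3–5 we assume the second alternative.

**Lemma 10.** *Let $O\subseteq\mathbb R_{>0}$ be nonempty. Suppose $a*c\in O$ whenever $a\in O$ and $1/\kappa<c/a<\kappa$. Then $O=\mathbb R_{>0}$. The same holds for $*'$.*

**Proof.** We have $O\cdot I\subseteq O$, where $I=(1*\kappa^{-1},1*\kappa)$ is a neighbourhood of $1$. ∎

For such $a$ and $c$, the map $s\mapsto s*c$ is a homeomorphism from a neighbourhood of $a$ onto a neighbourhood of $a*c$. We use this whenever we apply the lemma.

## 4. Localisation

For $y\in\Omega'$ put $\chi_y(f)=\Phi f(y)$. This is a continuous map of $\mathcal G(\Omega)$ onto $\mathbb R_{>0}$. We now ask which values of $f$ it depends on.

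### 4.1 Active Rays

Consider rays $\mathbb R_{>0}x$ with $x\in\overline\Omega\setminus\{0\}$. Such a ray is *active* for $\chi_y$ if, for every open cone $W$ containing it, there are $f,g$ that agree on $\Omega\setminus W$ and have $\chi_y(f)\ne\chi_y(g)$.

The next proof removes small caps, in the manner of Namioka and Asplund (1967).

**Lemma 11.** *If $\chi=\chi_y$ has at most one active ray, there are $x\in\Omega$ and a continuous function $\tau$ with $\chi(f)=\tau(f(x))$ for all $f$.*

**Proof.** We first show the following.
$$\text{If }K_g\subseteq K_f\text{ and no active ray meets }K_f\setminus K_g,\text{ then }\chi(f)=\chi(g). \tag{4}$$
The functions $h$ between $f$ and $g$ with $\chi(h)=\chi(f)$ form a nonempty compact set. Choose one that minimises the integral of $|h-g|$ over the part of $\Omega$ in the unit ball.

Suppose $h\ne g$. Then $H_{K_h}$ and $H_{K_g}$ differ on an open set, which contains a point $l$ of differentiability of $H_{K_h}$. The gradient there belongs to $K_h\setminus K_g$, so its ray is not active. Take $t$ strictly between $H_{K_h}(l)$ and $H_{K_g}(l)$, close to the former. By Lemma 2, $h\sqcap(l/t)$ lies between $h$ and $g$, differs from $h$, and has the same value of $\chi$. This contradicts minimality and proves (4).

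Suppose, in the concave case, that the active ray lies in the boundary of $\Omega$. Choose $l\in X_+\setminus\{0\}$ vanishing on it. For any $f,g$ and $j\geq1$, the sets $K_{f\sqcap jl}$ and $K_{g\sqcap jl}$ miss the ray. So (4) gives
$$\chi(f\sqcap jl)=\chi(f\sqcap g\sqcap jl)=\chi(g\sqcap jl).$$
Letting $j\to\infty$ shows that $\chi$ is constant, which it is not.

Hence there is $x\in\Omega$ such that no ray other than $\mathbb R_{>0}x$ is active. If $f(x)=g(x)$, then (4) gives $\chi(f)=\chi(f\sqcap g)=\chi(g)$. Finally, $\tau(s)=\chi(sf/f(x))$ is continuous. ∎

**Proposition 12.** *If every $\chi_y$ has at most one active ray, then $\Phi$ is geometric.*

**Proof.** By Lemma 11, $\Phi f(y)=\tau_y(f(x_y))$. Each $\tau=\tau_y$ is continuous and non-constant, and satisfies $\tau(s*t)=\tau(s)*'\tau(t)$.

A level set of $\tau$ is closed and stable under $*$, so it is an interval by Lemma 9(1). If $\tau$ were not injective, the set $O$ of points near which $\tau$ is constant would thus be nonempty. This set satisfies the hypothesis of Lemma 10, so $\tau$ would be constant. Hence each $\tau_y$ is strictly monotone.

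For fixed $f$, the continuous function $\Phi(2f)-\Phi f$ therefore has no zero on the connected set $\Omega'$. So the $\tau_y$ are all increasing or all decreasing, and Corollary 8 applies. ∎

### 4.2 Two Active Rays

Two active rays let us vary two arguments independently. This leads to a local form of the equation of consistent aggregation, for which see Aczél and Maksa (1996).

Say that $P\colon\mathbb R^2_{>0}\to\mathbb R_{>0}$ is *locally exchangeable* for $*$ if every point has a rectangular neighbourhood on which
$$P(a,b)*P(a',b')=P(a,b')*P(a',b). \tag{5}$$
A *section* of an aggregator is obtained by fixing all but two of its arguments.

**Lemma 13.** *If $*$ and all sections of $\phi$ are locally exchangeable for $*$, then $\phi$ is a power aggregator. The same holds for $*'$ and $\psi$.*

**Proof.** Equation (5) with $P=*$ shows that Theorem 4 applies on a small interval around $1$. Let $\omega$ be the resulting function. For $\lambda$ near $1$, homogeneity shows that $s\mapsto\omega(\lambda s)$ also turns $*$ into the arithmetic mean near $1$. A continuous midpoint-preserving function is affine, so
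$$\omega(\lambda s)=\alpha(\lambda)\omega(s)+\beta(\lambda)$$
for $\lambda,s$ near $1$, with $\alpha>0$ and $\beta$ continuous.

Integrating in $\lambda$ against a smooth nonnegative bump function shows that $\omega$ is smooth near $1$. Hence so are $\alpha$ and $\beta$. Differentiating at $\lambda=1$ gives $s\omega'(s)=p\,\omega(s)+\text{const}$ for some $p$. Thus $\omega$ is an affine function of $\omega_p$ near $1$. By homogeneity, $s*t$ is the $p$-mean whenever $s/t$ is near $1$.

For a section $P$, equation (5) now says that the mixed difference of $\omega_p\circ P$ vanishes on small rectangles. By subdivision it vanishes on all rectangles. Therefore
$$\omega_p(\phi(t))=c_0+\sum_ie_i(t_i),$$
with $e_i$ continuous and $e_i(1)=0$.

If $p\ne0$, homogeneity gives $e_i(\lambda s)-e_i(\lambda)=\lambda^pe_i(s)$. Exchanging $\lambda$ and $s$ yields $e_i(s)=c_i(s^p-1)$, and homogeneity then removes the constant term from $\phi^p$. If $p=0$, we get $e_i(\lambda s)=e_i(\lambda)+e_i(s)$, so $e_i=w_i\log$. ∎

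**Proposition 14.** *If some $\chi=\chi_y$ has two active rays, then $\phi$ and $\psi$ are power aggregators.*

**Proof.** Choose disjoint open cones $W_1,W_2$ around the two rays. Call an open interval $I$ *$i$-realisable* if there are functions $f_a\in\mathcal G(\Omega)$, for $a\in I$, that all agree outside $W_i$ and satisfy $\chi(f_a)=a$.

Some interval is $i$-realisable: apply the intermediate value theorem along the segment between two functions that witness activity. Suppose $a$ lies in an $i$-realisable interval and $1/\kappa<c/a<\kappa$. Choose $g$ with $\chi(g)=c$. The functions $f_s*g$, for $s$ near $a$, realise a neighbourhood of $a*'c$. By Lemma 10, every positive number lies in an $i$-realisable interval.

Let $P'$ be $*'$ or a section of $\psi$, and let $P$ be the corresponding operation on $\mathcal G(\Omega)$. For a section, each fixed value $c$ is replaced by a function at which $\chi$ equals $c$. Let $(f_a)_{a\in I}$ and $(g_b)_{b\in J}$ be realising families for $W_1$ and $W_2$, and put $h_{ab}=P(f_a,g_b)$.

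Outside $W_1$ the function $h_{ab}$ does not depend on $a$, and outside $W_2$ it does not depend on $b$. Since $*$ is commutative,
$$h_{ab}*h_{a'b'}=h_{ab'}*h_{a'b}\quad\text{on all of }\Omega.$$
Applying $\chi$ gives (5) for $P'$ and $*'$ on $I\times J$. By Lemma 13, $\psi$ is a power aggregator.

By Lemma 9(3), the identities (5) for $*'$ and for the sections of $\psi$ now hold globally. They pass to $*$ and $\phi$, so Lemma 13 applies to $\phi$ as well. ∎

## 5. Power Aggregators

In this section $\phi$ and $\psi$ are power aggregators with exponents $p$ and $q$, and $p\ne0$. Thus $\Phi$ carries the $p$-mean to the $q$-mean. These means are aggregators, so $p,q\le1$ in the concave case and $p,q\ge1$ in the convex case.

Equation (5) gives no further information here. We use instead the strict concavity or convexity of the means.

### 5.1 Linearisation

The set $\mathcal U=\{f^p:f\in\mathcal G(\Omega)\}$ is a convex cone. Put $\mathcal U'=\omega_q(\mathcal G(\Omega'))$, and define $S\colon\mathcal U\to\mathcal U'$ by
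$$S(f^p)=\omega_q(\Phi f).$$
This homeomorphism preserves midpoints, so it is affine. If $q=0$, then $\mathcal U'$ contains the lines $\log F+\mathbb R$, whereas $\mathcal U$ contains no line. Hence $q\ne0$.

For $u\in\mathcal U$ and $t>0$ we can write $S(tu)=c_u+td_u$, with functions $c_u,d_u\ge0$. Letting $t\to0$ in
$$S(\tfrac12tu+\tfrac12u')=\tfrac12S(tu)+\tfrac12Su'$$
shows that $c_u$ does not depend on $u$. It is then a lower bound for the cone $\mathcal U'$, so it is zero. Thus $S$ extends to a linear bijection from $D=\mathcal U-\mathcal U$ to $D'=\mathcal U'-\mathcal U'$.

For $u=f^p$ and $u'=g^p$ write $u\sqcap u'=(f\sqcap g)^p$. This operation is either always the minimum or always the maximum, so, with a fixed sign,
$$|u-u'|=\pm\big(2(u\sqcap u')-u-u'\big). \tag{6}$$
In particular $D$ and $D'$ are vector lattices under the pointwise operations.

For $a\in\mathcal U$ define the linear space
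$$E_a=\{v\in D: a\pm\epsilon v\in\mathcal U\text{ for some }\epsilon>0\}.$$
If $v\in E_a$, then $v/a$ is bounded. For $u\in\mathcal U$, the space $E_{a+u}$ contains both $u$ and $E_a$. The map $S$ carries $E_a$ onto the corresponding space at $Sa$.

**Lemma 15.** *Let $p\ne1$ and $e\in C^\infty(\mathbb R^k)$. There is $\epsilon>0$ such that, whenever $a\pm v_i\in\mathcal U$ for $i=1,\dots,k$,*
$$a\pm\epsilon\,a\,e(v_1/a,\dots,v_k/a)\in\mathcal U.$$
*Consequently $a\,e(v_1/a,\dots,v_k/a)\in E_a$ for all $v_1,\dots,v_k\in E_a$.*

**Proof.** Put
$$u_i=\frac{a+v_i/(2k)}{k+1}\quad(1\le i\le k),\qquad u_0=\frac{a-\sum_iv_i/(2k)}{k+1}.$$
These functions belong to $\mathcal U$, have sum $a$, and are at least $a/(2k+2)$. Write $u_i=f_i^p$. Then
$$a\,e(v_1/a,\dots,v_k/a)=\Xi(f_0,\dots,f_k)$$
for a smooth $p$-homogeneous function $\Xi$ that does not depend on $a$ or the $v_i$. The ratios $f_i/f_j$ are uniformly bounded. After multiplying by a 0-homogeneous cutoff, we may therefore assume that $\Xi$ restricted to the open simplex has compact support.

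Consider $\vartheta_\epsilon(t)=\big(\sum_it_i^p+\epsilon\,\Xi(t)\big)^{1/p}$. The function $\vartheta_0$ has positive partial derivatives. Its second derivative in direction $d$ is $(p-1)\vartheta_0(t)$ times the variance of the numbers $d_i/t_i$ under weights proportional to $t_i^p$. This form is definite along the simplex. By compactness, $\vartheta_{\pm\epsilon}$ are aggregators for small $\epsilon$. Applying them to $f_0,\dots,f_k$ proves the first claim. The second follows by rescaling the $v_i$ and $e$. ∎

**Lemma 16.** *We have $p=1$ if and only if $q=1$. In the convex case, $p=1$ implies that $\Phi$ is geometric.*

**Proof.** If $p\ne1$, every $E_a$ has dimension $1$ or $\infty$. Indeed, if $v\in E_a$ and $v/a$ is non-constant, the functions $a(v/a)^j$ are linearly independent, and they lie in $E_a$ by Lemma 15.

If $p=1$, each $v\in E_a$ is linear on every open convex cone on which $a$ is linear. Taking for $a$ the sum of two non-proportional polyhedral functions gives $2\le\dim E_a<\infty$. The same alternatives hold for $q$, which proves the first claim.

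Now let $p=q=1$ in the convex case. Every point of $\Omega$ has a neighbourhood on which some polyhedral $a$ is linear. So the members of $\bigcap_aE_a$ are locally linear, and hence linear. Conversely, every linear function belongs to every $E_a$. Thus $S$ maps the linear functions onto themselves. For linear $l$,
$$l<f\text{ on }\Omega\iff f-l\in\mathcal U\iff Sf-Sl\in\mathcal U'\iff Sl<Sf\text{ on }\Omega'.$$
Each $f$ is the supremum of such $l$, so $\Phi$ is an order isomorphism and Proposition 7 applies. ∎

### 5.2 Flatness

Assume from now on that $p,q\notin\{0,1\}$. Fix $y\in\Omega'$ and define the linear functional $\Lambda(v)=Sv(y)$ on $D$. We shall show that $\Lambda$ is positive.

For $u\in\mathcal U$ and $F=(Su)^{1/q}$, put
$$\Gamma(u)=\partial F(y)/F(y)\subset\{l:l(y)=1\}.$$
The relation $l\in\Gamma(u)$ is preserved under limits in $u$. Bounding $(s^q+t^q)^{1/q}$ by a tangent plane gives
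$$\Gamma(u+u')\supseteq\frac{\Lambda(u)\,\Gamma(u)+\Lambda(u')\,\Gamma(u')}{\Lambda(u)+\Lambda(u')}. \tag{7}$$

For $j\geq2$, let $\lambda_j=1-1/j$ in the concave case and $\lambda_j=1+1/j$ in the convex case. Given $l\in\Gamma(u)$, define the *truncations of $u$ along $l$* by
$$u^{(j)}=S^{-1}\big((F\sqcap\lambda_jF(y)l)^q\big).$$
Since $S^{-1}$ is continuous, they satisfy
$$u^{(j)}\to u,\qquad Su^{(j)}=\lambda_j^q\,\Lambda(u)\,l^q\ \text{ near }y. \tag{8}$$

For $a\in\mathcal U$, call $v\in D$ *$a$-flat* if all one-sided directional derivatives of $Sv/Sa$ vanish at $y$. The $a$-flat functions form a linear space containing $a$.

**Lemma 17.** *Let $z\in E_a$ with $Sz=0$ near $y$, and let $e\in C^\infty(\mathbb R)$. Then $v=a\,e(z/a)$ is $a$-flat.*

**Proof.** After rescaling, assume $a\pm z\in\mathcal U$. Let $l\in\Gamma(a)=\Gamma(a\pm z)$, and define $a_j,z_j$ by $a_j\pm z_j=(a\pm z)^{(j)}$, truncating along $l$. Lemma 15 provides one $\epsilon>0$ for which all the functions
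$$w_{\pm,j}=a_j\pm\epsilon\,a_j\,e(z_j/a_j),\qquad w_\pm=a\pm\epsilon v$$
belong to $\mathcal U$. Clearly $w_{\pm,j}\to w_\pm$.

Fix $j$, and put $G=\big((Sw_{+,j})^{1/q},(Sw_{-,j})^{1/q}\big)$ and $\vartheta(s,t)=(s^q+t^q)^{1/q}$. By (8), $\vartheta\circ G=(2Sa_j)^{1/q}$ is a multiple of $l$ on a ball around $y$. For $x,x'$ in that ball,
$$\vartheta\Big(G\big(\tfrac{x+x'}2\big)\Big)\ \ge\ \vartheta\Big(\tfrac{G(x)+G(x')}2\Big)\ \ge\ \tfrac12\vartheta(G(x))+\tfrac12\vartheta(G(x')),$$
with both inequalities reversed in the convex case. The outer terms are equal. Since $q\ne1$, equality in the second inequality forces $G(x)$ and $G(x')$ to be proportional. So both components of $G$ are multiples of $l$ near $y$, and $l\in\Gamma(w_{\pm,j})$.

Passing to the limit gives $\Gamma(a)\subseteq\Gamma(w_+)\cap\Gamma(w_-)$.

The derivative of $q^{-1}\log Su$ at $y$ in direction $d$ is the minimum (respectively, maximum) of $l(d)$ over $\Gamma(u)$. Hence the derivatives of $Sw_+/Sa$ and $Sw_-/Sa$ in direction $d$ are both nonpositive or both nonnegative. These two functions equal $1\pm\epsilon Sv/Sa$, so the derivative of $Sv/Sa$ is zero. ∎

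**Lemma 18.** *Let $z\in E_a$ with $Sz=0$ near $y$, and suppose that some $b\in E_a$ is not $a$-flat. Then*
$$\Lambda(|z-ra|)=|r|\,\Lambda(a)\qquad\text{for all }r\in\mathbb R.$$

**Proof.** Denote the left side by $J(r)$. For $r$ in a bounded interval and $R$ large, $z-ra$ is the difference of the members $z+Ra$ and $(R+r)a$ of $\mathcal U$. By (6), $|z-ra|$ equals $\pm2m_r$ plus a term affine in $r$, where $r\mapsto m_r$ is a continuous curve in $\mathcal U$. So $J$ is continuous.

The functional $\Lambda$ commutes with integrals of $m_r$ against positive continuous weights, because the Riemann sums converge in $\mathcal U$. By linearity it does so for all continuous weights. For $e\in C_c^\infty(\mathbb R)$ we have $e(s)=\frac12\int|s-r|e''(r)\,dr$, and therefore
$$\Lambda\big(a\,e(z/a)\big)=\tfrac12\int J(r)e''(r)\,dr. \tag{9}$$

Suppose there are two points $r_1\ne r_2$ such that $J$ is affine on no neighbourhood of either. Choose smooth functions $\eta_1,\eta_2$ with sum $1$ such that $\eta_i$ vanishes on an open interval $I_i\ni r_i$. By (9) there is $e_i\in C_c^\infty(I_i)$ for which $v_i=a\,e_i(z/a)$ has $\Lambda(v_i)\ne0$.

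By Lemma 15, $b_i=\eta_i(z/a)\,b$ belongs to $E_a$. Fix $i$ and put $a'=a+tb_i$ with $t>0$ small. Since $a'=\frac12a+\frac12(a+2tb_i)$, we have $a'\in\mathcal U$ and $z\in E_{a'}$. We claim that
$$a'\,e_i(z/a')=v_i.$$
Where $z/a\in I_i$, we have $a'=a$. Elsewhere $z/a$ stays a fixed distance from the support of $e_i$, and $z/a'$ is uniformly close to $z/a$, so both sides vanish.

By Lemma 17, $v_i$ is both $a$-flat and $a'$-flat. As $Sv_i(y)\ne0$, we may divide $Sv_i/Sa$ by $Sv_i/Sa'$ near $y$. This shows that $a'$ is $a$-flat, and hence so is $b_i$. Then $b=b_1+b_2$ is $a$-flat, contrary to the hypothesis.

So $J$ is continuous and piecewise affine, with at most one break. Since $z/a$ is bounded and $\Lambda(z)=0$, we have $J(r)=|r|\Lambda(a)$ for large $|r|$. These facts determine $J$. ∎

### 5.3 Positivity

**Proposition 19.** *If $p\notin\{0,1\}$, then $\Phi$ is geometric.*

**Proof.** Choose $b,b'\in\mathcal U$ such that $\Gamma(b')$ is a single point and $\Gamma(b)$ has interior in the hyperplane $\{l:l(y)=1\}$. This is possible because $S$ is onto: let $(Sb')^{1/q}$ be smooth, and let $(Sb)^{1/q}$ be polyhedral with $n$ linearly independent pieces meeting at $y$. There is no $a$ for which $b$ and $b'$ are both $a$-flat, since that would force $\Gamma(b)=\Gamma(b')$.

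Let $w=u_1-u_2\ge0$, with $u_1,u_2\in\mathcal U$. Put
$$a=u_1+u_2+b+b',\qquad r=\Lambda(w)/\Lambda(a),\qquad z=w-ra.$$
Then $z\in E_a$ and $\Lambda(z)=0$. By (7), $\Gamma(a)$ has a point $l$ that is interior relative to the hyperplane.

Fix $t_0>0$ with $a\pm t_0z\in\mathcal U$. For $0<s<1$, (7) gives
$$\Gamma(a\pm st_0z)\supseteq(1-s)\Gamma(a)+s\,\Gamma(a\pm t_0z).$$
So for some small $t>0$, both functions $u_\pm=a\pm tz$ have $l\in\Gamma(u_\pm)$. Truncate them along $l$ and put
$$z_j=\frac{u_+^{(j)}-u_-^{(j)}}{2t},\qquad a_j=a+\frac{u_+^{(j)}+u_-^{(j)}}{j}.$$

By (8), $Sz_j=0$ near $y$. Also $z_j,b,b'\in E_{a_j}$. Lemma 18 therefore yields
$$\Lambda(|z_j+ra_j|)=|r|\,\Lambda(a_j)\ge0.$$
Now $z_j+ra_j$ is the difference of two sequences that converge in $\mathcal U$, and its limit is $w$. By (6) and continuity, $\Lambda(w)=\Lambda(|w|)\ge0$.

As $y$ was arbitrary, $S$ is positive. The same argument applies to $S^{-1}$. So $S$ is an isomorphism of vector lattices, and preserves pointwise minima and maxima. Since $\omega_p$ and $\omega_q$ are monotone, Corollary 8 applies. ∎

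## 6. The $M$-Sum Polar Is Unique

### 6.1 The Duality Theorem as an Equivalence

**Theorem 20.** *Let $n,m\ge2$, and let $M,N\subset\mathbb R^m$ be coefficient sets.*

1. *(Concave case.) Suppose $\rho_M$ is neither linear nor of Cobb–Douglas form, and let $X_+,Y_+\subset\mathbb R^n$ be solid cones. A homeomorphism $T\colon\mathcal P(X_+)\to\mathcal P(Y_+)$ satisfies (1) if and only if*
$$N=M^\diamond\qquad\text{and}\qquad TA=QA^\diamond\ \text{ for all }A,$$
*for some $Q\in\mathrm{GL}_n$ with $QX_+^*=Y_+$.*

2. *(Convex case.) A homeomorphism $T\colon\mathcal R\to\mathcal R$ satisfies (1) if and only if*
$$N=M^\circ\cap\mathbb R^m_{\ge0}\qquad\text{and}\qquad TA=QA^\circ\ \text{ for all }A,$$
*for some $Q\in\mathrm{GL}_n$.*

**Proof.** Dual sums commute with invertible linear maps, so sufficiency is (3).

For necessity define $\Phi(H_A)=H_{(TA)^\dagger}$, with $\Omega'=\operatorname{int}Y_+$ in the concave case. By Lemma 1, $\Phi$ is a homeomorphism. By (3),
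$$\oplus_N^*(B_1,\dots,B_m)^\dagger=\oplus_{N^\dagger}(B_1^\dagger,\dots,B_m^\dagger).$$
Hence (1) and (2) say that $(\phi,\psi)=(H_M,H_{N^\dagger})$ is matched. The aggregator $\phi$ is not a multiple of a coordinate. In the concave case this is part of the hypothesis. In the convex case it holds because $m\ge2$ and $M$ has interior.

Suppose $\Phi$ is not geometric. Then the second alternative of Lemma 9 holds. By Proposition 12 some $\chi_y$ has two active rays, so $\phi$ and $\psi$ are power aggregators by Proposition 14. Let $p$ be the exponent of $\phi$. In the concave case $p\notin\{0,1\}$ by hypothesis, which contradicts Proposition 19. In the convex case $p\ge1$, which contradicts Lemma 16 or Proposition 19.

Thus $\Phi f=f\circ Q^{-1}$ for some $Q$. For $f=H_A$ we have $K_f=A^\dagger$ and $K_{\Phi f}=TA$, so $TA=QA^\dagger$. In the concave case, comparing recession cones gives $QX_+^*=Y_+$. Finally, applying the matching relation to multiples of one function gives $\phi=\psi$, that is, $M=N^\dagger$. ∎

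In terms of losses the theorem reads as follows.

**Corollary 21.** *Let $M$ be the superprediction set of a proper loss that is neither constant nor Cobb–Douglas. Suppose a homeomorphism $T$ of $\mathcal P(\mathbb R^n_{\ge0})$ turns $\oplus_M$ into some dual sum.*

1. *There is a product $Q$ of a permutation matrix and a positive diagonal matrix such that $T$ sends each loss $\ell$ to the loss $x\mapsto Q\,\ell^\diamond(Q^{\mathsf T}x)$, where $\ell^\diamond$ is the antipolar loss.*
2. *For every coefficient set $L$, with any number of arguments, $T$ turns $\oplus_L$ into $\oplus^*_{L^\diamond}$ and $\oplus_L^*$ into $\oplus_{L^\diamond}$.*
3. *$T$ is an involution if and only if $Q$ is symmetric.*

**Proof.** These matrices are the linear automorphisms of the orthant. Claim 1 follows by superdifferentiating $\rho_{QA^\diamond}(x)=\rho_{A^\diamond}(Q^{\mathsf T}x)$. Claim 2 follows from (3). Claim 3 follows from $T^2A=Q(Q^{\mathsf T})^{-1}A$. ∎

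### 6.2 The Two Exceptional Losses

**Proposition 22.** *In each of the following cases there is a homeomorphism $T\colon\mathcal P(X_+)\to\mathcal P(X_+^*)$ that satisfies (1) with $N=M^\diamond$ and is not of the form $A\mapsto QA^\diamond$:*

1. *$\rho_M$ is of Cobb–Douglas form, and $X_+$ is any solid cone;*
2. *$\rho_M$ is linear, and $X_+=\mathbb R^2_{\ge0}$.*

**Proof.** As in the proof of Theorem 20, it suffices to find a non-geometric homeomorphism $\Phi$ of $\mathcal G(\Omega)$ for which $(\rho_M,\rho_M)$ is matched.

For claim 1, choose non-proportional $x,x'\in\Omega$ and put
$$\Phi f=\lambda(f)\,f,\qquad \lambda(f)=f(x)/f(x').$$
The inverse is $f\mapsto f/\lambda(f)$. The pair is matched because $\lambda\big(c\prod_i f_i^{w_i}\big)=\prod_i\lambda(f_i)^{w_i}$. If $\Phi f=f\circ Q^{-1}$, testing on linear $f$ shows that $Q$ is scalar. But $\lambda$ is not constant.

For claim 2 we use the weight representation of binary proper losses (Schervish, 1989). For $c\in[0,1]$ let
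$$r_c(x)=\min\big(x_1/c,\ x_2/(1-c)\big),$$
with $1/0=\infty$. Every $f\in\mathcal G(\mathbb R^2_{>0})$ is uniquely $\int r_c\,\nu(dc)$ for a nonzero finite positive measure $\nu$ on $[0,1]$. On $(0,1)$, the measure $\nu$ is $-c(1-c)$ times the second derivative of $c\mapsto f(c,1-c)$. Its atoms at the endpoints are the limits of that function there.

The kernel $r_c(x)$ is continuous in $c$, and $\nu[0,1]\le f(1,1)$. By weak compactness and uniqueness, $\nu\mapsto f$ is a homeomorphism for weak convergence.

Multiplying $\nu$ by $1+c$ therefore defines an additive, positively homogeneous homeomorphism $\Phi$ with $\Phi r_c=(1+c)r_c$. If $\Phi f=f\circ Q^{-1}$, then for each $c\in(0,1)$ the map $Q$ preserves the ray on which $r_c$ fails to be differentiable. So $Q$ is scalar, which is impossible because $1+c$ is not constant. ∎

Thus the equivalence in Theorem 20(1) holds for all solid cones in all dimensions $n\ge2$ precisely when the loss of $M$ is neither constant nor Cobb–Douglas.

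## 7. Conclusion

The duality between $M$-sums and dual $M$-sums determines the antipolar. Among homeomorphisms, one instance of it fixes the transform up to relabelling and rescaling the outcomes, fixes the dual rule, and implies every other instance. The same is true of the polar of convex bodies, up to a linear map.

The two exceptions have simple statistical meanings. Cobb–Douglas combination responds to a rescaling of any input by rescaling the output, so each loss can be given its own normalisation. Addition of binary losses is addition of their weight measures, which can be reweighted. It remains open whether addition admits non-geometric solutions with three or more outcomes, and whether continuity can be removed from Theorem 20.
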